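\documentclass[reqno]{amsart}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark*}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\para}[1]{\medskip\noindent\textbf{#1.}\ }
\DeclareMathOperator{\Eq}{Eq}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ex}{\mathbb{E}}
\DeclareMathOperator*{\argmax}{arg\,max}

\begin{document}

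\title[Fictitious play in nonatomic potential games]
{Fictitious play in nonatomic potential games:\\
Non-convergence and sharp regularity thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask whether discrete-time fictitious play converges to the set of equilibria in every nonatomic potential game with finitely many strategies and continuous payoffs, as its continuous-time version does.
The answer is no.
There is a potential game with six strategies in which, from almost every initial state, best responses are always unique and the empirical frequencies accumulate at a non-equilibrium state.
Among concave moduli of continuity with $\omega(t)\geq t^{1/4}$ on $[0,1]$, we find the exact boundary:
fictitious play converges from all initial states in all potential games with modulus $\omega$ if and only if $\int_0^1\omega(t)\,dt/t<\infty$, and logit fictitious play does so if and only if $\int_0^1\omega(t)^2\,dt/t<\infty$.
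Convergence also fails, from a suitable initial state, in a congestion game with continuous, non-monotone costs.
By contrast, if the population plays a pure best response to its whole Dirichlet posterior, rather than to the posterior mean, continuity of the payoffs suffices.
\end{abstract}

\maketitle

%======================================================================
\section{Introduction}
%======================================================================

One of the main reasons to expect equilibrium play in a potential game is the theorem of Monderer and Shapley \cite{MS96}: with finitely many players, the fictitious play process of Brown \cite{Bro51} converges to the set of equilibria.
Many of the best-known potential games, however, have a continuum of players; see Sandholm \cite{San01}.
In that setting fictitious play is also a standard algorithm.
It is the method of successive averages of traffic assignment \cite{PS82}, and the Frank--Wolfe method with harmonic steps.

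The payoffs of a nonatomic game need not be multilinear, and the usual standing assumption is only that they are continuous.
Under this assumption, Hadikhanloo, Laraki, Mertikopoulos and Sorin \cite[Theorems 4.1 and 4.2]{HLMS21} show that the best reply dynamics and their regularized variant converge in every potential game.
Their discrete-time results for potential games \cite[Theorems 5.1 and 5.2]{HLMS21} carry an extra hypothesis of Sard type, inherited from the stochastic approximation theory of Bena\"im, Hofbauer and Sorin \cite{BHS05}: the equilibrium values of the potential must contain no interval.
This leaves open whether the Monderer--Shapley theorem is true for nonatomic games.
We show that it is not, and we determine how much regularity restores it.

\para{Overview of the paper}
The games and the learning processes are defined in Sections~\ref{sec:prelims} and~\ref{sec:dynamics}.
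Writing $\omega$ for a concave modulus of continuity of the payoffs, our results are as follows:
\begin{enumerate}[label={\itshape\alph*\upshape)},itemsep=3pt]
\item
Fictitious play converges in a potential game whenever $\int_0^1\omega(t)\,dt/t<\infty$.
With a strongly convex regularizer of fixed weight, the weaker condition $\int_0^1\omega(t)^2\,dt/t<\infty$ is enough (Theorem~\ref{thm:conv}).
No Sard condition is involved.
\item
Both conditions are necessary among moduli with $\omega(t)\geq t^{1/4}$ on $[0,1]$.
If the first fails, there is a six-strategy potential game in which fictitious play fails to converge from \emph{almost every} initial state, without ever meeting a tie (Theorem~\ref{thm:FP}).
If the second fails, there is such a game in which logit fictitious play fails from some initial state (Theorem~\ref{thm:logit}).
\item
The additive structure of congestion games does not rule this out.
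Fictitious play fails from some initial state, again without ties, in a congestion game with continuous, non-monotone costs (Theorem~\ref{thm:cong}).
\item
Fictitious play has a classical Bayesian reading, which defines a different process once payoffs are nonlinear.
With pure best responses, this process converges in \emph{every} potential game with continuous payoffs (Theorem~\ref{thm:Bayes}).
\end{enumerate}
The positive results \emph{a}) and \emph{d}) are proved in Section~\ref{sec:conv}.
The main work lies in \emph{b}) and \emph{c}), which occupy Sections~\ref{sec:nonconv} and~\ref{sec:cong}.

\para{Related work}
The proof of \emph{a}) is the summation argument of Monderer and Shapley \cite{MS96} with a general modulus; Cardaliaguet and Hadikhanloo \cite{CH17} use the same argument in potential mean field games under Lipschitz assumptions.
The route through Sard's theorem is that of Hofbauer and Sandholm \cite{HS02} and of \cite{BHS05,HLMS21}.
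In the monotone class, Hough \cite{Hou26} proves convergence for $C^1$ payoff fields and all vanishing, nonsummable steps.

Our counterexamples start from the discovery of Whitney \cite{Whi35} that a function can be non-constant along an arc of critical points; the use of snowflake-like arcs for this purpose is due to Norton \cite{Nor89}.
Hurley \cite{Hur95} showed that a gradient flow can have chain recurrent points that are not critical.
This concerns pseudo-orbits, whose errors may be chosen freely, whereas the errors of fictitious play are dictated by the game.
Pathological orbits of the subgradient method were constructed for nonsmooth Lipschitz functions by Daniilidis and Drusvyatskiy \cite{DD20} and R\'ios-Zertuche \cite{RZ22}.
Bolte, Combettes and Pauwels \cite{BCP24} showed that Frank--Wolfe iterates need not converge to a point, but their problems are convex and all accumulation points are solutions.
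Anagnostides et al.\ \cite{APPS26} recently proved a non-convergence result for a different process, ``follow the regularized leader''.
We know of no earlier potential game in which fictitious play has a non-equilibrium accumulation point.

%======================================================================
\section{Preliminaries}
\label{sec:prelims}
%======================================================================

\subsection{Nonatomic games}
A population game consists of a finite set of strategies $\A$ and a continuous payoff field $F\colon\X\to\R^{\A}$ on the simplex $\X=\Delta(\A)$.
We write $e_\alpha$ for the vertices of $\X$ and $|\cdot|$ for the Euclidean norm.
The set $\Eq$ of equilibria is the zero set of the continuous, nonnegative function
\[
\Gap(x)=\max_{x'\in\X}\ip{F(x)}{x'-x}.
\]
A sequence \emph{converges to a set} if all its accumulation points lie in that set.

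\subsection{Classes of games}
The game is a \emph{potential game} if there is a $C^1$ function $P$ on $\X$ whose derivative at $x$ in the direction $x'-x$ is $\ip{F(x)}{x'-x}$.
In a \emph{congestion game}, each resource is identified with the set $E\subseteq\A$ of strategies that use it.
It carries the load $x(E)=\sum_{\alpha\in E}x_\alpha$, it has a continuous cost function $c_E$, and
\[
F_\alpha(x)=-\sum_{E\ni\alpha}c_E(x(E)).
\]
Thus congestion payoffs are the gradients of sums $\sum_E f_E(x(E))$ of $C^1$ functions of one variable.
Costs may be taken positive, since adding one constant to $c_E$ for all $E\subseteq\A$ changes no payoff difference.

\subsection{Moduli of continuity}
A \emph{modulus} is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ that vanishes exactly at $0$.
In particular, $\omega(t)/t$ is nonincreasing.
A game \emph{has modulus $\omega$} if $|F(x)-F(x')|\leq C\omega(|x-x'|)$ for some $C$ and all $x,x'\in\X$.
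Every game has some modulus.
For $q\in\{1,2\}$ we consider the Dini condition
\begin{equation}
\tag{D$_q$}
\int_0^1\frac{\omega(t)^q}{t}\,dt<\infty,
\end{equation}
which is equivalent to $\sum_n\omega(1/n)^q/n<\infty$.
Our necessity results also assume that
\begin{equation}
\label{eq:rough}
\tag{R}
\omega(t)\geq t^{1/4}\quad\text{for all }t\in[0,1].
\end{equation}
Adding $t^{1/4}$ to a modulus enforces \eqref{eq:rough} and affects neither (D$_1$) nor (D$_2$).

\subsection{Regularization}
A \emph{regularizer} is a continuous function $h\colon\X\to\R$ that is $K$-strongly convex for some $K>0$.
For $\eps\geq0$, let
\[
\Gap_\eps(x)=\max_{x'\in\X}\bigl\{\ip{F(x)}{x'-x}-\eps h(x')+\eps h(x)\bigr\}.
\]
Its zero set $\Eq_\eps$ is the set of $\eps$-regularized equilibria, and $\Eq_0=\Eq$.
For the entropy $h(x)=\sum_\alpha x_\alpha\log x_\alpha$ and $\eps>0$, the maximizer is the logit response $x'_\alpha\propto\exp(F_\alpha(x)/\eps)$.

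%======================================================================
\section{Dynamics}
\label{sec:dynamics}
%======================================================================

We write $X_n\in\X$ for the population state at stage $n$, and $x_n=\frac1n\sum_{k\leq n}X_k$ for the empirical frequency of play, so that
\begin{equation}
\label{eq:avg}
x_{n+1}=x_n+\frac{X_{n+1}-x_n}{n+1}.
\end{equation}

\para{Fictitious play}
From an arbitrary initial state $X_1\in\X$, the population plays
\begin{equation}
\label{eq:FP}
\tag{FP}
X_{n+1}\in\argmax_{x\in\X}\ip{F(x_n)}{x}.
\end{equation}

\para{Regularized fictitious play}
Given a regularizer $h$ and weights $\eps_n\geq0$, it plays
\begin{equation}
\label{eq:RFP}
\tag{RFP}
X_{n+1}\in\argmax_{x\in\X}\bigl\{\ip{F(x_n)}{x}-\eps_nh(x)\bigr\}.
\end{equation}
Zero, constant and vanishing weights give the three variants of fictitious play in \cite{HLMS21}.
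\emph{Logit fictitious play} is the case where $h$ is the entropy and $\eps_n\equiv\eps>0$.

\para{Bayesian fictitious play}
The usual justification of \eqref{eq:FP} is that players regard their observations as independent draws from an unknown state, on which they have a Dirichlet prior; see Fudenberg and Levine \cite{FL98}.
With prior weights $N_0\in(0,\infty)^{\A}$, the posterior after $n$ pure observations is the Dirichlet law with parameter $N_n=N_0+\sum_{k\leq n}X_k$.
If $\mu_n$ is a random state with this law, maximizing the expected payoff gives
\begin{equation}
\label{eq:BFP}
\tag{BFP}
X_{n+1}=e_\alpha\quad\text{for some}\quad\alpha\in\argmax_{\beta\in\A}\ex[F_\beta(\mu_n)],
\qquad n\geq0.
\end{equation}
In games generated by pairwise random matching $F$ is linear, so $\ex[F(\mu_n)]=F(\ex\mu_n)$ and \eqref{eq:BFP} is fictitious play with prior weights.
For nonlinear $F$ the two processes differ.

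%======================================================================
\section{Analysis and results: convergence}
\label{sec:conv}
%======================================================================

Both results of this section rest on the following observation.

\begin{lemma}
\label{lem:sum}
Let $g\colon\X\to[0,\infty)$ be continuous, and let $x_n\in\X$ satisfy $|x_{n+1}-x_n|=O(1/n)$.
If $g_n\geq0$, $g_n-g(x_n)\to0$ and $\sum_ng_n/n<\infty$, then $g(x_n)\to0$.
\end{lemma}

\begin{proof}
Suppose that $g(x_n)\geq2\delta>0$ for infinitely many $n$.
By uniform continuity there is $c>0$ such that, for all large such $n$, we have $g_k\geq\delta$ for $n\leq k\leq(1+c)n$.
This contradicts the convergence of the series.
\end{proof}

\subsection{Fictitious play and its regularized variants}

\begin{theorem}
\label{thm:conv}
Consider a potential game with modulus $\omega$.
Let $\eps_n\geq0$ be nonincreasing with limit $\eps$, put $\omega_n=\omega(1/n)$, and suppose that
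\begin{equation}
\label{eq:crit}
\sum_{n}\frac1n\min\Bigl\{\omega_n,\frac{\omega_n^2}{\eps_n}\Bigr\}<\infty,
\end{equation}
where the minimum is $\omega_n$ if $\eps_n=0$.
Then $x_n$ converges to $\Eq_\eps$ under \eqref{eq:RFP}.
In particular, \textup{(D$_1$)} suffices for \eqref{eq:FP} and for all nonincreasing weights, and \textup{(D$_2$)} suffices for a constant positive weight.
\end{theorem}

\begin{proof}
We may assume that $h\geq0$.
Put $\gamma=1/(n+1)$ and $d=X_{n+1}-x_n$.
Integrating $F$ from $x_n$ to $x_{n+1}$, and using strong convexity, we get
\begin{align*}
P(x_{n+1})-P(x_n)&\geq\gamma\ip{F(x_n)}{d}-C\gamma\omega_n|d|,\\
h(x_{n+1})-h(x_n)&\leq\gamma[h(X_{n+1})-h(x_n)]-\tfrac K4\gamma|d|^2.
\end{align*}
Since $|d|\leq\sqrt2$, the bounded sequence $L_n=P(x_n)-\eps_nh(x_n)$ satisfies
\begin{align*}
L_{n+1}-L_n
&\geq\gamma\bigl[\Gap_{\eps_n}(x_n)+\tfrac K4\eps_n|d|^2-C\omega_n|d|\bigr]\\
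&\geq\gamma\Gap_{\eps_n}(x_n)-C'\gamma\min\{\omega_n,\omega_n^2/\eps_n\}.
\end{align*}
Hence $\sum_n\Gap_{\eps_n}(x_n)/n<\infty$.
As $\Gap_{\eps_n}\to\Gap_\eps$ uniformly, Lemma~\ref{lem:sum} applies.
\end{proof}

\subsection{Bayesian fictitious play}
Smoothing an objective on a scale larger than the step is a familiar device in nonsmooth optimization; see Ermoliev, Norkin and Wets \cite{ENW95}.
A Bayesian player does this automatically: the posterior mean moves by about $1/n$ per stage, while the posterior has width about $1/\sqrt n$.

\begin{theorem}
\label{thm:Bayes}
In every potential game with continuous payoffs, and for all prior weights, $x_n$ converges to $\Eq$ under \eqref{eq:BFP}.
\end{theorem}

\begin{proof}
Fix $n$, and let $\alpha$ be the strategy played at stage $n+1$.
Write $N=N_n$, $\mu=\mu_n$, $m=\sum_\beta N_\beta$ and $\bar\mu=N/m$.
We use three standard facts:
\begin{enumerate}[(i)]
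\item
$\mu_\beta$ has mean $\bar\mu_\beta$ and variance at most $\bar\mu_\beta/m$;
\item
the law of $\mu_{n+1}$ has density $\mu_\alpha/\bar\mu_\alpha$ with respect to that of $\mu$;
\item
if $\mu^s=(1-s)\mu+se_\alpha$, then $\mu_{n+1}$ has the law of $\mu^S$, where $S\in[0,1]$ is independent of $\mu$ and $\mathbb P(S>s)=(1-s)^m$.
\end{enumerate}
Since $e_\alpha-\mu^s=(1-s)(e_\alpha-\mu)$, facts (iii) and (ii) give
\begin{align*}
\ex P(\mu_{n+1})-\ex P(\mu)
&=\int_0^1(1-s)^m\ex\ip{F(\mu^s)}{e_\alpha-\mu}\,ds\\
&=\frac1m\ex\ip{F(\mu_{n+1})}{e_\alpha-\mu_{n+1}}
=\frac1m\ex\Bigl[\frac{\mu_\alpha}{\bar\mu_\alpha}\ip{F(\mu)}{e_\alpha-\mu}\Bigr].
\end{align*}
By (i), both $\ex|\mu_\alpha/\bar\mu_\alpha-1|$ and $\ex|\mu-\bar\mu|$ are at most $N_\alpha^{-1/2}$.
Put $g_n=\ip{\ex F(\mu)}{e_\alpha-\bar\mu}\geq0$.
Using $m\geq N_\alpha$, we obtain
\[
\ex P(\mu_{n+1})-\ex P(\mu_n)\geq\frac{g_n}{m}-3N_\alpha^{-3/2}\max|F|.
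\]
Each play of $\alpha$ raises $N_\alpha$ by one, so the error terms are summable and $\sum_ng_n/n<\infty$.
Finally, $\ex|\mu_n-x_n|\to0$, so $g_n-\Gap(x_n)\to0$ and Lemma~\ref{lem:sum} applies.
\end{proof}

%======================================================================
\section{Analysis and results: non-convergence}
\label{sec:nonconv}
%======================================================================

\subsection{Statements}
We now show that the two Dini conditions of Theorem~\ref{thm:conv} are sharp.

\begin{theorem}
\label{thm:FP}
Let $\omega$ satisfy \eqref{eq:rough} and violate \textup{(D$_1$)}.
There are a six-strategy potential game with modulus $\omega$ and a constant $c_0>0$ such that, for Lebesgue-almost every $X_1\in\X$, the best response in \eqref{eq:FP} is unique at every stage and
\[
\limsup_{n\to\infty}\Gap(x_n)\geq c_0.
\]
\end{theorem}

\begin{theorem}
\label{thm:logit}
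Let $\omega$ satisfy \eqref{eq:rough} and violate \textup{(D$_2$)}, and let $\eps>0$.
There are a six-strategy potential game with modulus $\omega$ and an initial state from which logit fictitious play with weight $\eps$ does not converge to $\Eq_\eps$.
\end{theorem}

\begin{corollary}
Let $\omega$ satisfy \eqref{eq:rough}.
Fictitious play converges to $\Eq$ from all initial states in all potential games with modulus $\omega$ if and only if \textup{(D$_1$)} holds.
The same statement is true of logit fictitious play, with $\Eq_\eps$ and \textup{(D$_2$)}.
\end{corollary}

For instance, if $\omega(t)$ is of order $|\log t|^{-\beta}$ near $0$, the two conditions read $\beta>1$ and $\beta>1/2$.

The proofs have three ingredients.
The first is a potential $U$ with Lipschitz gradient that decreases along an arc of critical points.
The second is a vanishing, time-dependent payoff perturbation that leads the process down this arc and then releases it, so that it climbs back through non-equilibrium states.
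The third is a way to write this perturbation into a fixed potential, using one coordinate of the state as a clock.

\subsection{The base potential}
Let $\Y=\{y\in\R^5:\sum_\alpha y_\alpha=0\}$ and $R=1/30$.
Fix a smooth function $\theta\colon\R\to[0,1]$ with $\theta=0$ on $(-\infty,1/3]$, $\theta=1$ on $[2/3,\infty)$, and $\theta'>0$ in between.

\begin{lemma}
\label{lem:base}
There are a function $U\colon\Y\to\R$ with Lipschitz gradient, a curve $\Gamma\colon[0,1]\to\Y$ from $0$ to a point $b$ with $|b|=R$, and constants $H>0$ and $\rho\in(0,R/4)$ such that:
\begin{enumerate}[label={\upshape(\roman*)}]
\item
$\nabla U=0$ on $\Gamma$, and $|\Gamma(s)-\Gamma(s')|\leq H|s-s'|^{1/2}$.
\item
$\ip{\nabla U(y)}{y}\leq0$ for all $y$.
\item
If $|y-b|\leq\rho$, then $\nabla U(y)$ is parallel to $y$; it is nonzero if also $|y|<R$.
\item
If $U(y)\leq-2$, then $\ip{\nabla U(y)}{y}\leq-6$. If $U(y)\geq-3$, then $|y|<2R$.
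\end{enumerate}
\end{lemma}

\begin{proof}
Assouad \cite[\S4]{Ass83} showed that $[0,1]$ with the metric $|s-s'|^{1/2}$ has a bi-Lipschitz embedding in $\R^3$.
Composing with a chart, we get such an embedding $\sigma$ in the three-dimensional sphere $\{y\in\Y:|y|=R\}$.
Whitney's extension theorem \cite[Ch.~VI, Theorem~4]{Ste70} implies that a function on a compact set with $|f(y)-f(y')|\leq C|y-y'|^2$ extends to a function whose gradient is Lipschitz and vanishes on that set.
So there is such an $f$ on $\Y$ with $f(\sigma(s))=s$ and $\nabla f(\sigma(s))=0$.
Put
\[
U(y)=-\theta\Bigl(\frac{2|y|}{3R}\Bigr)\,\theta\Bigl(f\Bigl(\frac{Ry}{|y|}\Bigr)\Bigr)-4\Bigl(\frac{|y|}{R}-1\Bigr)_+^2.
\]
The radial factor of the first term vanishes for $|y|\leq R/2$, increases strictly up to $|y|=R$, and equals $1$ afterwards.
The angular factor is $0$ for directions near $\sigma(0)$ and $1$ for directions near $b=\sigma(1)$.

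Let $\Gamma$ run along the segment from $0$ to $\sigma(0)$ and then along $\sigma$.
Claims (i)--(iii) follow from the formula, for small $\rho$.
If $U(y)\leq-2$, then $|y|\geq3R/2$, so $-\ip{\nabla U(y)}{y}\geq8(|y|/R-1)|y|/R\geq6$.
If $U(y)\geq-3$, then $(|y|/R-1)_+^2\leq3/4$.
This proves (iv).
\end{proof}

\subsection{Steering}
Fix $q\in\{1,2\}$ and a modulus that satisfies \eqref{eq:rough} and violates (D$_q$).
Below, $t$ plays the role of $\log n$, and the size of the perturbation is governed by
\[
a(t)=\omega(e^{-2t}),\qquad t\geq0.
\]
This function is nonincreasing, tends to $0$, and satisfies
\begin{equation}
\label{eq:a}
a(t)\geq e^{-t/2},\qquad a(t+s)\geq e^{-2s}a(t)\ \ (s\geq0),\qquad\int_0^\infty a(t)^q\,dt=\infty.
\end{equation}
Fix also $c\in(0,1)$.
With $L$ the Lipschitz constant of $\nabla U$, put $\nu=c^2/4$ and $\Lambda=40(1+L)/c^2$.

\para{The target}
We define a moving target $T(t)\in\Y$ that alternates between \emph{rests} and \emph{descents}.
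During a rest, $T=0$.
The $l$-th rest is so long that the integral of $a^q$ over it is at least $l$.
The first rest lasts at least until $a\leq1$, and may be prolonged at will.
During a descent, $T$ moves continuously from $0$ to $b$ in such a way that
\begin{equation}
\label{eq:target}
|\dot T(t)|\leq\nu a(t)^{q-1}\qquad\text{and}\qquad\dist(T(t),\Gamma)\leq a(t).
\end{equation}
At the end of the descent, $T$ jumps back to $0$.

Such a descent can be completed from any starting time with $a\leq1$.
Indeed, suppose that $T(t)=\Gamma(s)$, and let
\[
s'=\min\bigl\{1,\ s+(e^{-2}\nu a(t)/H)^2\bigr\},\qquad t'=t+a(t)^{2-q}\leq t+1.
\]
Move $T$ at constant speed along the chord from $\Gamma(s)$ to $\Gamma(s')$ during $[t,t']$, and repeat.
The chord has length at most $e^{-2}\nu a(t)$, so \eqref{eq:target} follows from \eqref{eq:a}.
Unless $s'=1$, the progress $s'-s$ is a fixed multiple of $a(t)^2\geq\int_t^{t'}a^q$.
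If the procedure never ended, the successive times would tend to infinity, and so would the total progress by \eqref{eq:a}.
This is impossible.

\para{The perturbation}
Define
\begin{equation}
\label{eq:G}
G_t(y)=\frac{\Lambda a(t)\,(T(t)-y)}{\sqrt{a(t)^2+|T(t)-y|^2}},
\qquad
V_t(y)=\nabla U(y)+G_t(y).
\end{equation}
Then $|G_t|\leq\Lambda a(t)$, and $|G_t(y)|\geq\Lambda a(t)/\sqrt2$ whenever $|y-T(t)|\geq a(t)$.
The expression for $G_t$ is $\Lambda$-Lipschitz in each of $y$, $T$ and $a$, and its second derivatives in $y$ are $O(1/a(t))$.
We call a time $t$ \emph{regular} if $|t-t^*|\geq a(t^*)$ for every jump time $t^*$ of the target.
Finally, let
\[
\mathcal Z=\{y\in\Y:|y-b|=\rho,\ |y|\leq R-c\rho/2\}.
\]
By Lemma~\ref{lem:base}(iii), $\nabla U$ does not vanish on the compact set $\mathcal Z$.

\begin{lemma}
\label{lem:steer}
Let $t_k$ increase to infinity, and let $y_k\in\Y$ be bounded.
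Write $\tau_k=t_{k+1}-t_k$, $\Delta_k=y_{k+1}-y_k$, $a_k=a(t_k)$ and $V_k=V_{t_k}(y_k)$.
Suppose that $\tau_k=o(a_k)$ and $|\Delta_k|\leq2\tau_k$, and that
\begin{equation}
\label{eq:drift}
\ip{V_k}{\Delta_k}\geq c|V_k||\Delta_k|
\qquad\text{and}\qquad
|\Delta_k|\geq c|V_k|^{q-1}\tau_k
\end{equation}
for all large $k$ such that $t_k$ is regular and $|V_k|\geq\Lambda a_k/2$.
Then $(y_k)$ has an accumulation point in $\mathcal Z$.
\end{lemma}

\begin{proof}
Throughout, $k$ is large and $t_k$ is regular.
By \eqref{eq:a}, the jump times are then at distance at least $e^{-2}a_k$ from $t_k$, so none lies in $[t_k,t_{k+1}]$.
We will use the inequality
\begin{equation}
\label{eq:norm}
|v+\Delta|\leq|v|+\frac{\ip{v}{\Delta}}{|v|}+\frac{|\Delta|^2}{2|v|}.
\end{equation}

\para{Step 1: Tracking}
Put $d_k=y_k-T(t_k)$.
We claim that $|d_k|\leq2a_k$ implies $|d_{k+1}|\leq2a_{k+1}$.
This is clear if $|d_k|\leq a_k$, because $d_k$ and $a_k$ both change by $o(a_k)$.

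Suppose then that $a_k\leq|d_k|\leq2a_k$.
Since $\dist(y_k,\Gamma)\leq3a_k$, we have $|\nabla U(y_k)|\leq3La_k$.
The vector $G_{t_k}(y_k)$ points along $-d_k$ and has norm at least $\Lambda a_k/\sqrt2$.
By the choice of $\Lambda$, it follows that $|V_k|\geq\Lambda a_k/2$ and that $V_k/|V_k|$ is within $c/4$ of $-d_k/|d_k|$.
As $|\Delta_k|=o(a_k)$, \eqref{eq:drift} and \eqref{eq:norm} give
\[
|d_k|-|d_k+\Delta_k|\geq\frac c2|\Delta_k|\geq\frac{c^2}{2}\Bigl(\frac{\Lambda a_k}{2}\Bigr)^{q-1}\tau_k\geq\bigl(\nu a_k^{q-1}+4a_k\bigr)\tau_k.
\]
The last inequality holds for $q=1$ because $a_k\to0$, and for $q=2$ by the choice of $\Lambda$.
The target moves by at most $\nu a_k^{q-1}\tau_k$, and $2a_k-2a_{k+1}\leq4a_k\tau_k$.
This proves the claim.

\para{Step 2: Capture}
During a rest, $V_t$ is the gradient of
\[
\Phi_t(y)=U(y)-\Lambda a(t)\sqrt{a(t)^2+|y|^2}.
\]
This function is nondecreasing in $t$, and its gradient is $(L+\Lambda)$-Lipschitz.
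If $t_k$ lies in a rest and $|y_k|\geq a_k$, Lemma~\ref{lem:base}(ii) shows that the component of $V_k$ along $-y_k$ is at least $\Lambda a_k/\sqrt2$.
So \eqref{eq:drift} applies, and
\[
\Phi_{t_{k+1}}(y_{k+1})-\Phi_{t_k}(y_k)\geq c|V_k||\Delta_k|-(L+\Lambda)|\Delta_k|^2\geq\frac c2|V_k||\Delta_k|\geq\frac{c^2}{2}a_k^q\tau_k.
\]
The sequence $\Phi_{t_k}(y_k)$ is bounded, while the sum of $a_k^q\tau_k$ over the regular times of the $l$-th rest is at least $l-o(1)$.
Hence every late rest contains a regular $t_k$ with $|y_k|<a_k$.

\para{Step 3: Release}
By Steps 1 and 2, the sequence follows the target through every late descent, up to the irregular times around the jump.
These form an interval whose length tends to $0$.
So at the first regular $t_k$ of the next rest we have $y_k=b+o(1)$.

By Step 2, the sequence leaves the ball $\{|y-b|\leq\rho\}$ during this rest.
Until it does, Lemma~\ref{lem:base} shows that $V_k$ points along $-y_k$ and has norm at least $\Lambda a_k/2$.
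Then \eqref{eq:drift} and \eqref{eq:norm} give $|y_{k+1}|\leq|y_k|-\frac c2|\Delta_k|$.
At the first exit we therefore have $|y_k-b|=\rho+o(1)$ and $|y_k|\leq R-c\rho/2+o(1)$.
\end{proof}

To turn $G_t$ into part of a fixed potential, we will use the following lemma.

\begin{lemma}
\label{lem:glue}
Let $r_j=j^{-2}$, and let $W_j$ be smooth functions on $\X$ with
\begin{equation}
\label{eq:glue}
|W_j|+|\nabla W_j|\leq C\omega(r_j),\qquad|\nabla^2W_j|\leq C\omega(r_j)/r_j.
\end{equation}
If each point lies in the support of at most two of them, then $\sum_jW_j$ converges in $C^1$ and its gradient has modulus $\omega$.
\end{lemma}

\begin{proof}
The tails of the series tend to $0$ in $C^1$.
Moreover, by monotonicity and concavity of $\omega$,
\[
|\nabla W_j(x)-\nabla W_j(x')|\leq2C\omega(r_j)\min\{1,|x-x'|/r_j\}\leq2C\omega(|x-x'|).
\]
For given $x$ and $x'$, the left side is nonzero for at most four values of $j$.
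\end{proof}

Note that $\omega(r_j)=a(\log j)$.

\subsection{Fictitious play}
The construction uses a fine sawtooth, whose slope is $1$ at most points and very negative at the others.
Its average slope is zero.
Best responses, however, see only the direction of the payoff vector, so the rare steep slopes do not offset the frequent gentle ones.
Random phases ensure that the process meets the steep slopes rarely.

\begin{proof}[Proof of Theorem~\ref{thm:FP}]
Take $q=1$, $c=1/30$ and $\A=\{0,1,\dots,5\}$.
We use the affine coordinates $(y,u)$ on $\X$, where $u$ is the share of strategy $0$ and $y$ is the orthogonal projection on $\Y$ of the vector of the other five shares.
For $\alpha\geq1$, let $v_\alpha$ be the $y$-coordinate of $e_\alpha$.
Then $|y|\leq1$ on $\X$ and $\sum_\alpha v_\alpha=0$.
Also, for all $p\in\Y$,
\begin{equation}
\label{eq:inradius}
\ip{p}{v_\alpha}=p_\alpha,\qquad\max_\alpha p_\alpha\geq|p|/\sqrt{20}\geq|p|/5.
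\end{equation}
A $C^1$ function $P(y,u)$ is a potential for the payoffs $F_0=\partial_uP$ and $(F_1,\dots,F_5)=\nabla_yP$.

\para{Step 1: A random game}
Let $\varphi$ be smooth and $1$-periodic.
We require that, in each period, $\varphi'=1$ outside an interval of length $10^{-3}$ and $\varphi'$ has finitely many zeros.
Let $\chi\geq0$ be smooth with compact support in $(-1,1)$ and $\sum_{j\in\Z}\chi(\cdot-j)=1$.
Let $\phi_{j\alpha}$ and $\xi_{j\alpha}$ be independent uniform variables on $[0,1]$.
For $j\geq2$, put
\[
W_j(y,u)=\chi\Bigl(\frac2u-j\Bigr)\sum_{\alpha=1}^5\bigl[G_{\log j}(y)_\alpha+r_j\xi_{j\alpha}\bigr]\,r_j\,\varphi\Bigl(\frac{y_\alpha}{r_j}+\phi_{j\alpha}\Bigr),
\]
with $W_j=0$ at $u=0$.

On the support of $W_j$, $u$ is of order $1/j$.
So, for $i\leq2$, the $i$-th derivatives of the factors involving $\chi$ and $\varphi$ are $O(r_j^{-i})$.
Those of the bracket are $O(\omega(r_j)r_j^{-i})$, because $\omega(r_j)\geq r_j$.
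Thus \eqref{eq:glue} holds with a deterministic constant.
By Lemma~\ref{lem:glue},
\[
P(y,u)=U(y)-Mu+\sum_{j\geq2}W_j(y,u)
\]
defines a potential game with modulus $\omega$.
We fix a deterministic $M$ so large that strategy $0$ is strictly dominated.

\para{Step 2: Good stages}
Fix $X_1$ with $u_1>0$.
Strategy $0$ is never played again, so $u_n=u_1/n$.
The payoffs at $x_n$ involve only the terms $W_j$ with $j$ in
\[
J_n=\{j:|j-2n/u_1|<1\}.
\]
These sets are deterministic, have at most two elements, and are pairwise disjoint because $u_1\leq1$.
Break ties, for now, by the lowest index.
Then the variables indexed by $J_n$ are independent of $x_1,\dots,x_n$ and of all variables used at earlier stages.

Choose $j\in J_n$ with $\chi(2/u_n-j)>0$.
For distinct $\alpha,\beta\geq1$, the difference $F_\alpha(x_n)-F_\beta(x_n)$ is affine in $\xi_{j\alpha}$.
Its slope $\chi(2/u_n-j)\,r_j\,\varphi'(y_{n,\alpha}/r_j+\phi_{j\alpha})$ is almost surely nonzero.
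Hence, almost surely, no tie ever occurs.

Call stage $n$ \emph{good} if $\varphi'(y_{n,\alpha}/r_j+\phi_{j\alpha})=1$ for all $j\in J_n$ and all $\alpha\geq1$.
Given the past, a stage is good with probability at least $0.99$.
Since $\sum_\alpha p_\alpha v_\alpha=p$ for $p\in\Y$, at a good stage we have
\begin{equation}
\label{eq:good}
\nabla_yP(x_n)=\nabla U(y_n)+\sum_{j\in J_n}\chi(2/u_n-j)\,G_{\log j}(y_n)+O(n^{-2}).
\end{equation}
Divide the stages into blocks $[n_k,n_{k+1})$, with $n_1=1$ and $n_{k+1}=n_k+\lceil n_k^{1/4}\rceil$.
By the Azuma--Hoeffding inequality and the Borel--Cantelli lemma, almost surely at least $98\%$ of the stages are good in all but finitely many blocks.
From now on we assume this, and that there are no ties.

\para{Step 3: Confinement}
Let $\alpha_n$ be the best response to $x_n$, so that $y_{n+1}-y_n=(v_{\alpha_n}-y_n)/(n+1)$.
At all stages, $\nabla_yP(x_n)=\nabla U(y_n)+o(1)$.
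If $U(y_n)\leq-2$, then $\sum_\alpha v_\alpha=0$ and Lemma~\ref{lem:base}(iv) give
\[
\ip{\nabla U(y_n)}{v_{\alpha_n}-y_n}\geq-\ip{\nabla U(y_n)}{y_n}-o(1)\geq6-o(1),
\]
so $U(y_{n+1})\geq U(y_n)+5/(n+1)$ for large $n$.
As the increments of $U(y_n)$ tend to $0$, eventually $U(y_n)\geq-3$, and hence $|y_n|<1/15$.

\para{Step 4: Drift over a block}
We apply Lemma~\ref{lem:steer} to the sequence $(y_{n_k})$, with $t_k=\log(2n_k/u_1)$.
Here $\tau_k\sim n_k^{-3/4}$, which is $o(a_k)$ by \eqref{eq:a}, and $|\Delta_k|\leq2\tau_k$.

Let $t_k$ be regular with $|V_k|\geq\Lambda a_k/2$.
For $n$ in the $k$-th block and $j\in J_n$, both $\log j-t_k$ and $y_n-y_{n_k}$ are $O(\tau_k)$.
In particular, no jump time lies between $\log j$ and $t_k$.
So \eqref{eq:good} gives $\nabla_yP(x_n)=V_k+o(a_k)$ at the good stages of the block.
At these stages, \eqref{eq:inradius} yields
\[
\ip{V_k}{v_{\alpha_n}-y_n}\geq\Bigl(\frac15-\frac1{15}-o(1)\Bigr)|V_k|\geq\frac{|V_k|}{8}.
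\]
At the other stages the left side is at least $-2|V_k|$.
The steps $1/(n+1)$ within a block are equal up to a factor $1+o(1)$, so
\[
\ip{V_k}{\Delta_k}\geq\Bigl(\frac{0.98}{8}-0.04-o(1)\Bigr)|V_k|\tau_k\geq\frac{|V_k|\tau_k}{15}.
\]
Together with $|\Delta_k|\leq2\tau_k$, this gives \eqref{eq:drift} with $c=1/30$.

\para{Step 5: Conclusion}
By Lemma~\ref{lem:steer}, $(x_n)$ accumulates at a point $(y^*,0)$ with $y^*\in\mathcal Z$.
There $\nabla_yP=\nabla U(y^*)$, so by \eqref{eq:inradius} the gap is at least
\[
c_0=\Bigl(\frac15-R\Bigr)\min_{\mathcal Z}|\nabla U|>0.
\]
Thus, for each $X_1$ with $u_1>0$, the conclusion of the theorem holds almost surely.
The process is jointly measurable in $X_1$ and $(\phi,\xi)$.
By Fubini's theorem, almost every realization of the game satisfies the conclusion for almost every $X_1$.
\end{proof}

\subsection{Logit fictitious play}
A payoff perturbation of size $a$ moves the logit process at a speed of order $a$, rather than of order $1$.
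This is the origin of the square in (D$_2$).
Logit players never abandon a strategy, so the clock will now be the difference between the shares of two copies of one strategy.

\begin{proof}[Proof of Theorem~\ref{thm:logit}]
By rescaling payoffs we may take $\eps=1$.
Let $\A=\{1,\dots,6\}$.
For $x\in\X$, put
\[
z=(x_1,\dots,x_4,x_5+x_6),\qquad y=z-(\tfrac15,\dots,\tfrac15)\in\Y,\qquad u=x_5-x_6,
\]
where, in this display only, subscripts denote coordinates.
Note that $z_\alpha>1/10$ when $|y|\leq2R$.
For such $z$ and for $f\in\Y$, let $Q(z,f)$ be the probability vector proportional to $(z_\alpha e^{f_\alpha})_{\alpha\leq5}$.

Put $B=1+\max_{|y|\leq2R}|\nabla U(y)|$ and $c=e^{-2B}/20$.
For $|f|\leq B$, the derivative $\partial_fQ=\diag(Q)-QQ^{\top}$ has its eigenvalues on $\Y$ in $[2c,1]$.
Integrating from $0$ to $f$ gives
\begin{equation}
\label{eq:logit}
\ip{f}{Q(z,f)-z}\geq2c|f|^2,\qquad2c|f|\leq|Q(z,f)-z|\leq|f|.
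\end{equation}

\para{Step 1: The orbit}
Define $G_t$ and $V_t$ with $q=2$ and this value of $c$.
Set $u_n=1/(10n)$, $y_1=0$ and
\begin{equation}
\label{eq:orbit}
y_{n+1}=y_n+\frac{Q(z_n,f_n)-z_n}{n+1},\qquad f_n=V_{\log n}(y_n).
\end{equation}
During the first rest, $y_n=f_n=0$.
If that rest is long enough, then $|G_{\log n}|\leq1$ afterwards, and $U(y_n)\geq-3$ for all $n$ by induction.
Indeed, if $U(y_n)\geq-2$, the next step is too short to bring $U$ below $-3$.
If $-3\leq U(y_n)<-2$, then $|\nabla U(y_n)|\geq6$ and $f_n=\nabla U(y_n)+o(1)$, so \eqref{eq:logit} gives $U(y_{n+1})\geq U(y_n)$.

Consequently $|y_n|<2R$ and $|f_n|\leq B$ for all $n$.
By \eqref{eq:a} and \eqref{eq:logit}, the hypotheses of Lemma~\ref{lem:steer} hold with $t_n=\log n$.
So $(y_n)$ accumulates at some $y^*\in\mathcal Z$.

\para{Step 2: The game}
Let $\psi$ be a smooth function on $\Y\times\R$ that equals $1$ near $0$ and is supported in the ball of radius $1/100$.
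Put
\[
W_n(y,u)=\psi\Bigl(\frac{y-y_n}{r_n},\frac{u-u_n}{r_n}\Bigr)\ip{G_{\log n}(y_n)}{y-y_n}.
\]
These functions satisfy \eqref{eq:glue}.
Since $u_n-u_{n+1}\geq r_n/20$, their supports are disjoint and do not meet $\{u=0\}$.
Let $\tilde h$ be a smooth function on $\R^5$ that equals $\sum_\alpha z_\alpha\log z_\alpha$ when all $z_\alpha\geq1/10$.
By Lemma~\ref{lem:glue},
\[
P=\tilde h(z)-z_5\log2+U(y)+\sum_nW_n(y,u)
\]
is the potential of a game with modulus $\omega$.

At $(y_n,u_n)$ the last sum has $y$-gradient $G_{\log n}(y_n)$ and zero $u$-derivative.
Up to a common constant, strategy $\alpha\leq4$ therefore earns $\log z_{n,\alpha}+f_{n,\alpha}$, while strategies $5$ and $6$ both earn $\log(z_{n,5}/2)+f_{n,5}$.
The logit response has $z$-coordinate $Q(z_n,f_n)$ and $u$-coordinate $0$.
By \eqref{eq:avg} and \eqref{eq:orbit}, $(y_n,u_n)$ is the sequence of empirical frequencies of logit fictitious play started from $(0,1/10)$.

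At the accumulation point $(y^*,0)$, the logit response has $z$-coordinate $Q(z^*,\nabla U(y^*))$.
By \eqref{eq:logit} this differs from $z^*$, so the point is not a logit equilibrium.
\end{proof}

%======================================================================
\section{Analysis and results: congestion games}
\label{sec:cong}
%======================================================================

The potentials of Section~\ref{sec:nonconv} use products of functions of different coordinates.
These are not available in a congestion game, where changing a cost near one load changes the payoffs on a whole slab of states.
Convergence can fail nonetheless.

\begin{theorem}
\label{thm:cong}
There are a congestion game with continuous costs and an initial state from which the best response in \eqref{eq:FP} is unique at every stage, and $x_n$ does not converge to $\Eq$.
\end{theorem}

\begin{remark*}
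The costs cannot all be nondecreasing.
Otherwise the potential would be concave, hence constant on $\Eq$, and \cite[Theorem~5.1]{HLMS21} would apply.
\end{remark*}

We need two lemmas.
The first reproduces Whitney's phenomenon with finitely many functions of one variable; it is proved in Appendix~\ref{app:ridge}.
Let $\ell=\R\times\{0\}\times\{0\}$, $w^-=(1/4,0,0)$, $w^+=(3/4,0,0)$, and $S_0(w)=\theta(w_1)/\max\theta'$.

\begin{lemma}
\label{lem:ridge}
Let $O\subseteq\R^3$ be an open set that contains the segment $[w^-,w^+]$.
There is a finite sum $S(w)=\sum_kf_k(\ip kw)$, with $k\in\Z^3$ and $f_k\in C^1(\R)$, such that:
\begin{enumerate}[label={\upshape(\roman*)}]
\item
$\nabla S=\nabla S_0$ on $\ell$.
\item
For every $\delta>0$, there is a polygonal path in $O$ from $w^+$ to $w^-$ on which $|\nabla S|<\delta$.
\end{enumerate}
\end{lemma}

The second will turn approximate best responses into unique ones.

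\begin{lemma}
\label{lem:interp}
Let $(s_i)$ and $(s_i')$ be sequences in $[0,1]$ with $s_i-s_i'\to0$.
Suppose that the $s_i$ are pairwise distinct and differ from all the $s_j'$.
Then, for every real sequence $\eta_i\to0$, there is $g\in C[0,1]$ with $g(s_i)-g(s_i')=\eta_i$ for all $i$.
\end{lemma}

\begin{proof}
The map $g\mapsto(g(s_i)-g(s_i'))_i$ is a bounded operator from $C[0,1]$ to the space of null sequences.
Its adjoint sends a summable sequence $(\lambda_i)$ to the measure $\sum_i\lambda_i(\delta_{s_i}-\delta_{s_i'})$, whose total variation is at least $\sum_i|\lambda_i|$.
An operator between Banach spaces whose adjoint is bounded below is onto \cite[Ch.~4]{Rud91}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cong}]
There are four \emph{types} $i=0,1,2,3$ and $m\geq2$ strategies of each type, where $m$ is chosen below.
For $x\in\X$, let $z_i$ be the total share of type $i$, and put
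\[
w(x)=(z_1,\ z_2-z_0,\ z_3-z_0).
\]
The \emph{diagonal} $\D\subset\X$ is the set of states in which all strategies of the same type have equal shares.
The map $w$ is an affine coordinate system on $\D$, and the uniform mixture of the type $1$ strategies has coordinates $(1,0,0)\in\ell$.
Let $O$ be the image of the relative interior of $\D$, and take $S$ from Lemma~\ref{lem:ridge}.

\para{Step 1: A congestion game that agrees with $S$ on the diagonal}
Since $\sum_iz_i=1$, for each $k$ occurring in $S$ we can write $\ip kw=\sum_im_iz_i-\kappa$ with nonnegative integers $m_i$ and $\kappa$.
Take $m$ larger than all the integers $m_i$ that arise in this way.
Let $P_k(x)$ be the average of $f_k(m\,x(E)-\kappa)$ over all $E\subseteq\A$ that contain exactly $m_i$ strategies of each type $i$.
Then $\tilde F=\nabla\sum_kP_k$ is the payoff field of a congestion game.

On $\D$ we have $m\,x(E)-\kappa=\ip kw$ for every such $E$, and a given strategy of type $i$ belongs to a fraction $m_i/m$ of these sets.
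So $P_k$ contributes $m_if_k'(\ip kw)$ to its payoff.
Therefore
\begin{equation}
\label{eq:lift}
\ip{\tilde F(x)}{x'-x}=\ip{\nabla S(w(x))}{w(x')-w(x)}\qquad\text{for all }x\in\D,\ x'\in\X.
\end{equation}
At a state of $\D$ with $w\in\ell$, it follows that every strategy of type $1$ is a best response.
At the interior state $x^*\in\D$ with $w=(1/2,0,0)$ these are the only best responses, so $x^*$ is not an equilibrium.

\para{Step 2: Approximate best responses}
We choose states $Y_n\in\D$, with averages $\bar Y_n$.
For the first $100$ stages, let $w(Y_n)=w^+$.
Then repeat the following cycle for $l=1,2,\dots$
\begin{enumerate}[(i)]
\item
Move $w(\bar Y_n)$ from $w^+$ to $w^-$ along a path from Lemma~\ref{lem:ridge} with $\delta=1/l$.
The path is a compact subset of $O$, so any displacement of length at most $c_l/n$ is available at stage $n$, for some $c_l>0$.
This part therefore takes finitely many stages.
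\item
Play the uniform mixture of type $1$ until $w_1(\bar Y_n)\geq2/3$.
The average stays on $\ell$.
\item
Move along $\ell$ to $w^+$, keeping $w_1\geq2/3$.
Here $\nabla S=0$.
\end{enumerate}
By \eqref{eq:lift}, every strategy in the support of $Y_{n+1}$ is an $o(1)$-best response to $\bar Y_n$ under $\tilde F$.
By (ii), $x^*$ is an accumulation point of $(\bar Y_n)$.

Now fix $X_1\in\X$ whose coordinates are linearly independent over $\mathbb Q$.
Given $X_1,\dots,X_n$, put $D_n=\sum_{k\leq n}(X_k-Y_k)$.
Choose $\alpha_n$ in the support of $Y_{n+1}$ with $\ip{D_n}{e_{\alpha_n}-Y_{n+1}}\leq0$, and set $X_{n+1}=e_{\alpha_n}$.
Then $|D_n|^2\leq2n$, so $x_n-\bar Y_n\to0$.
By uniform continuity,
\[
\delta_n=\max_\beta\tilde F_\beta(x_n)-\tilde F_{\alpha_n}(x_n)\longrightarrow0.
\]

\para{Step 3: Unique best responses}
For a strategy $\alpha$ of type $i$, let $s_{n\alpha}=x_{n,\alpha}$ and $s_{n\alpha}'=z_i(x_n)/m$.
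Since $\dist(x_n,\D)\to0$, we have $s_{n\alpha}-s_{n\alpha}'\to0$.

Modulo $\mathbb Q$, these two numbers equal $X_{1,\alpha}/n$ and $z_i(X_1)/(mn)$.
A rational combination of the coordinates of $X_1$ is rational only if all its coefficients are equal.
As $m\geq2$, it follows that the $s_{n\alpha}$ are pairwise distinct and differ from all the $s_{n'\beta}'$.
Lemma~\ref{lem:interp} provides a continuous $g$ with
\[
g(s_{n\alpha})-g(s_{n\alpha}')=
\begin{cases}
\delta_n+1/n&\text{if }\alpha=\alpha_n,\\
0&\text{otherwise.}
\end{cases}
\]
For $\alpha$ of type $i$, define
\[
F_\alpha(x)=\tilde F_\alpha(x)+g(x_\alpha)-g(z_i/m).
\]
This is again a congestion game: we have added one resource for each strategy and one for each type.
In it, $\alpha_n$ is the unique best response to $x_n$ for every $n$, so $(X_n)$ follows \eqref{eq:FP}.
Finally, $F=\tilde F$ on $\D$, so the accumulation point $x^*$ of $(x_n)$ is not an equilibrium.
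\end{proof}

%======================================================================
\section{Concluding remarks}
%======================================================================

\subsection{The Sard condition}
Theorems~\ref{thm:FP}, \ref{thm:logit} and~\ref{thm:cong} show that the Sard-type hypothesis cannot simply be deleted from the discrete-time theorems of \cite{HLMS21}.
It is not necessary for convergence in a given game, though.
Consider the five-strategy game with potential $U$, where $y$ is the displacement from the barycenter.
The curve $\Gamma$ consists of equilibria and $U(\Gamma)=[-1,0]$, so the hypothesis fails.
Yet the payoffs are Lipschitz, and fictitious play converges by Theorem~\ref{thm:conv}.
Non-convergence requires the Sard condition and the Dini condition to fail together.

\subsection{Open questions}
With two strategies the Sard condition always holds for $P$, because the critical values of a $C^1$ function of one variable form a null set.
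Our constructions do not settle the cases of three, four or five strategies.
Theorems~\ref{thm:logit} and~\ref{thm:cong} each concern one initial state, and we have not shown that they hold for almost all of them.
The proof of Theorem~\ref{thm:cong} gives no explicit modulus, so the exact threshold within the class of congestion games remains open.
So does the necessity of \eqref{eq:crit} for general vanishing weights.

%======================================================================
\appendix
\section{Nearly critical paths for sums of functions of one variable}
\label{app:ridge}
%======================================================================

This appendix proves Lemma~\ref{lem:ridge}.
A trigonometric polynomial is a finite sum of functions of linear forms, and dilating it does not change the directions of these forms.
We construct one such polynomial that nearly cancels any given gradient along a suitable periodic network, and then use it at infinitely many scales.

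Fix points $p_0=0,p_1,\dots,p_I$ in $\R^3$ such that every point of the closed unit ball is at distance less than $1/10$ from one of them.
Call $i\neq i'$ \emph{adjacent} if $|p_i-p_{i'}|<1/5$.

\begin{lemma}
\label{lem:network}
There are a $\Z^3$-periodic trigonometric polynomial $\Psi$, with $\nabla\Psi=0$ on $\ell$, and points $o_0=0,o_1,\dots,o_I$ with the following property.
For every $i$, the point $o_i$ is joined to each of $o_i+e_1$, $o_i+e_2$, $o_i+e_3$, and to $o_{i'}$ for each adjacent $i'$, by a path on which $|p_i+\nabla\Psi|<1/3$.
\end{lemma}

\begin{proof}
We first construct a smooth function $\Psi_0$ on the torus $\R^3/\Z^3$.
Choose distinct points $o_1,\dots,o_I$ off the circle onto which $\ell$ projects.
Put $\Psi_0=0$ near this circle, and $\Psi_0(w)=-\ip{p_i}{w-o_i}$ near $o_i$.
Since the dimension is three, the finitely many required paths can be taken to be smooth arcs whose projections on the torus are simple, and meet one another and the circle only at their endpoints.

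Let $\gamma$ be one of these arcs, parametrized by length, from $o_i$ to $o_{i'}$ on the torus; possibly $i'=i$.
Choose a smooth function $p(s)\in[p_i,p_{i'}]$ that equals $p_i$ on an initial portion of the arc and $p_{i'}$ on a final portion.
Inserting a coil in the initial portion makes the arc as long as we wish, without changing $\int\ip{p}{\dot\gamma}\,ds$.
After doing so, we can find a smooth real function $\lambda$ that vanishes near the ends, with $|\lambda|\leq1/10$, such that
\[
v(s)=-p(s)+\lambda(s)\dot\gamma(s)\qquad\text{satisfies}\qquad\int\ip{v}{\dot\gamma}\,ds=0.
\]
For small $\zeta$ normal to $\dot\gamma(s)$, define
\[
\Psi_0(\gamma(s)+\zeta)=\int_0^s\ip{v}{\dot\gamma}+\ip{v(s)}{\zeta}.
\]
Near both ends this agrees with the previous definition.
Along the arc, $\nabla\Psi_0=v$, so $|p_i+\nabla\Psi_0|\leq3/10$.
After shrinking the neighborhoods, a cutoff extends $\Psi_0$ smoothly to the torus.

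Let $\Psi_1$ be a trigonometric polynomial close to $\Psi_0$ in $C^2$, and put
\[
\Psi(w)=\Psi_1(w)-\Psi_1(w_1,0,0)-\sum_{j=2,3}\partial_j\Psi_1(w_1,0,0)\,\frac{\sin2\pi w_j}{2\pi}.
\]
This trigonometric polynomial has zero gradient on $\ell$.
Since $\Psi_0$ vanishes near $\ell$, we can make $\Psi$ as close to $\Psi_0$ in $C^1$ as we wish.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ridge}]
We will choose numbers $b_j\geq1$ and set
\[
S_{j+1}(w)=S_j(w)+2^{-j}b_j^{-1}\Psi(b_jw),\qquad j\geq0.
\]
Then $\nabla S_j=\nabla S_0$ on $\ell$ for all $j$.
In particular, $\nabla S_j(w^\pm)=0$.
We show by induction that the $b_j$ can be chosen so that $|\nabla S_j|\leq2^{-j}$ on some path $\gamma_j$ in $O$ from $w^+$ to $w^-$.
For $j=0$, take the segment.

Given $\gamma_j$, divide it into finitely many closed pieces, each with a label $i$ such that
\begin{equation}
\label{eq:label}
|2^j\nabla S_j-p_i|<1/10
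\end{equation}
on that piece.
We give the first and last pieces the label $0$.
Consecutive labels are equal or adjacent.
There is $r>0$ such that the $r$-neighborhood of each piece lies in $O$ and still satisfies \eqref{eq:label}.

Now follow each piece with label $i$ by a nearest-neighbor walk on the lattice $b_j^{-1}(o_i+\Z^3)$.
Replace every step of the walk by a translated and rescaled path from Lemma~\ref{lem:network}.
Where the label changes from $i$ to $i'$, use a translated and rescaled path from $o_i$ to $o_{i'}$.
At the two ends, join $w^\pm$ along $\ell$ to a nearest point of $b_j^{-1}\Z^3$.
Each part of the resulting path $\gamma_{j+1}$ lies within $O(1/b_j)$ of the corresponding piece, hence within $r$ if $b_j$ is large.
On that part,
\[
2^j|\nabla S_{j+1}(w)|\leq|2^j\nabla S_j(w)-p_i|+|p_i+\nabla\Psi(b_jw)|<\frac1{10}+\frac13<\frac12.
\]
This completes the induction.

Write $\Psi(w)=\sum_k\psi_k(\ip kw)$ as a finite sum of sinusoids, with $k\in\Z^3$.
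Each series $\sum_j2^{-j}b_j^{-1}\psi_k(b_j\,\cdot)$ converges in $C^1(\R)$.
So $S=\lim_jS_j$ has the required form and satisfies (i).
Moreover, $|\nabla S|\leq2^{-j}(1+2\max|\nabla\Psi|)$ on $\gamma_j$.
For large $j$, a close polygonal approximation of $\gamma_j$ gives (ii).
\end{proof}

\begin{thebibliography}{99}

\bibitem{APPS26}
I.~Anagnostides, I.~Panageas, N.~Patris, and T.~Sandholm.
Follow the regularized leader does not converge in constrained optimization.
arXiv:2610.35004, 2026.

\bibitem{Ass83}
P.~Assouad.
Plongements lipschitziens dans $\R^n$.
\emph{Bull. Soc. Math. France}, 111:429--448, 1983.

\bibitem{BHS05}
M.~Bena\"im, J.~Hofbauer, and S.~Sorin.
Stochastic approximations and differential inclusions.
\emph{SIAM J. Control Optim.}, 44:328--348, 2005.

\bibitem{BCP24}
J.~Bolte, C.~W. Combettes, and E.~Pauwels.
The iterates of the Frank--Wolfe algorithm may not converge.
\emph{Math. Oper. Res.}, 49, 2024.

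\bibitem{Bro51}
G.~W. Brown.
Iterative solution of games by fictitious play.
In T.~C. Koopmans, editor, \emph{Activity Analysis of Production and Allocation}, pages 374--376. Wiley, 1951.

\bibitem{CH17}
P.~Cardaliaguet and S.~Hadikhanloo.
Learning in mean field games: the fictitious play.
\emph{ESAIM Control Optim. Calc. Var.}, 23:569--591, 2017.

\bibitem{DD20}
A.~Daniilidis and D.~Drusvyatskiy.
Pathological subgradient dynamics.
\emph{SIAM J. Optim.}, 30:1327--1338, 2020.

\bibitem{ENW95}
Y.~M. Ermoliev, V.~I. Norkin, and R.~J-B. Wets.
The minimization of semicontinuous functions: mollifier subgradients.
\emph{SIAM J. Control Optim.}, 33:149--167, 1995.

\bibitem{FL98}
D.~Fudenberg and D.~K. Levine.
\emph{The Theory of Learning in Games}.
MIT Press, 1998.

\bibitem{HLMS21}
S.~Hadikhanloo, R.~Laraki, P.~Mertikopoulos, and S.~Sorin.
Learning in nonatomic games, Part I: Finite action spaces and population games.
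arXiv:2107.01595, 2021.

\bibitem{HS02}
J.~Hofbauer and W.~H. Sandholm.
On the global convergence of stochastic fictitious play.
\emph{Econometrica}, 70:2265--2294, 2002.

\bibitem{Hou26}
M.~Hough.
Convergence of the Frank--Wolfe algorithm for monotone variational inequalities.
arXiv:2603.12104, 2026.

\bibitem{Hur95}
M.~Hurley.
Chain recurrence, semiflows, and gradients.
\emph{J. Dynam. Differential Equations}, 7:437--456, 1995.

\bibitem{MS96}
D.~Monderer and L.~S. Shapley.
Fictitious play property for games with identical interests.
\emph{J. Econom. Theory}, 68:258--265, 1996.

\bibitem{Nor89}
A.~Norton.
Functions not constant on fractal quasi-arcs of critical points.
\emph{Proc. Amer. Math. Soc.}, 106:397--405, 1989.

\bibitem{PS82}
W.~B. Powell and Y.~Sheffi.
The convergence of equilibrium algorithms with predetermined step sizes.
\emph{Transportation Sci.}, 16:45--55, 1982.

\bibitem{RZ22}
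R.~R\'ios-Zertuche.
Examples of pathological dynamics of the subgradient method for Lipschitz path-differentiable functions.
\emph{Math. Oper. Res.}, 47:3184--3206, 2022.

\bibitem{Rud91}
W.~Rudin.
\emph{Functional Analysis}.
McGraw-Hill, second edition, 1991.

\bibitem{San01}
W.~H. Sandholm.
Potential games with continuous player sets.
\emph{J. Econom. Theory}, 97:81--108, 2001.

\bibitem{Ste70}
E.~M. Stein.
\emph{Singular Integrals and Differentiability Properties of Functions}.
Princeton University Press, 1970.

\bibitem{Whi35}
H.~Whitney.
A function not constant on a connected set of critical points.
\emph{Duke Math. J.}, 1:514--517, 1935.

\end{thebibliography}

\end{document}
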